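# On the Sample Size Needed to Bound the Pure Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a confounder of mediator and outcome is affected by exposure, cross-world independence confines the pure direct effect to an interval whose endpoints solve a linear program. We ask how accurately any procedure can estimate these endpoints. We assume a randomized exposure with $n$ subjects per arm, a binary outcome, a confounder with a large number $p$ of levels, and a $k$-level mediator satisfying an overlap condition. For a fixed small error, the necessary and sufficient sample size has order $pk^2/\log p$ when $k\le\log p$, and order $pk/\log(ek/\log p)$ when $k>\log p$. In the second case we find the minimax rate at every $n$.

For $k\le\log p$ and $pk\le n\le kp^{1+c/k}$, the worst-case error of maximum likelihood can be reduced by a factor of order $\sqrt{(\log p)/k}$, and by no more. For $C\log\log p\le k\le\log p$ and $n\ge kp^{1+C/k}$, this gain disappears. Here $c$ and $C$ are positive constants. The lower bounds also apply to the excess length of uniformly valid confidence intervals.

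## 1. Introduction

The pure direct effect and the natural indirect effect divide a total effect according to whether it passes through a mediator (Robins and Greenland, 1992; Pearl, 2001). If exposure affects a confounder of the mediator and the outcome, neither is generally identified, even under a nonparametric structural equation model with independent errors (NPSEM-IE). Robins and Richardson (2010) and Tchetgen Tchetgen and VanderWeele (2014) restore identification through further assumptions. Miles et al. (2015) instead bound the effects by linear programming, allow a polytomous mediator, and estimate the bounds by maximum likelihood. Levis and Bonvini (2026) characterize the sharp bounds as optimal transport values. For a discrete confounder, they obtain root-$n$ inference under margin conditions.

Sharp bounds cannot be narrowed, so any further improvement within this model must be statistical. We prove lower bounds that limit such improvement, with explicit dependence on the numbers $p$ and $k$ of confounder and mediator levels. We assume overlap and large $p$, but no margin condition. Matching estimators determine the sample size needed for a fixed small error, for every $k$.

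The closest causal result concerns the average treatment effect with many covariate levels. Zeng et al. (2024) proved a lower bound for it, and Tan and Syrgkanis (2026) report a matching estimator. Our problem differs in that strata must be optimally matched across arms, using a noisy $k$-dimensional estimate for each stratum. For fixed $k$, our rate has a form familiar from estimating a distribution up to relabeling (Valiant and Valiant, 2011; Han et al., 2018) and from estimating a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). To our knowledge, no minimax rate in $p$ and $k$ was known for the mediation bounds. The main new features are the quadratic cost of mediator levels up to $k=\log p$, the different law beyond that point, and the large-sample obstruction in Theorem 3.

Several tools are borrowed. Moment-matching lower bounds go back to Lepski et al. (1999) and Cai and Low (2011). Our estimators adapt deconvolution kernels (Stefanski and Carroll, 1990) and the Chebyshev weights of Wu and Yang (2019). We also use Gilbert–Varshamov codes (MacWilliams and Sloane, 1977). Theorem 3 draws on the polynomial method for the collision problem (Aaronson and Shi, 2004), through the small-range distributions of Zhandry (2012).

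## 2. Preliminaries

Let $A\in\{a,a^*\}$ be a randomized exposure, $R\in\{1,\dots,p\}$ an exposure-induced confounder, $M\in\{1,\dots,k\}$ a mediator with $k\ge2$, and $Y\in\{0,1\}$ an outcome. We observe $n$ independent subjects in each arm. Write

$$\alpha_r=\mathrm{pr}(R=r\mid a),\qquad \beta_{r^*}=\mathrm{pr}(R=r^*\mid a^*),$$
$$\mu_r(m)=E(Y\mid m,r,a),\qquad q_{r^*}(m)=\mathrm{pr}(M=m\mid r^*,a^*).$$

With $\gamma_0=E[Y\{a,M(a^*)\}]$, the pure direct effect is $\gamma_0-E(Y\mid a^*)$ and the natural indirect effect is $E(Y\mid a)-\gamma_0$. Under the NPSEM-IE for the complete graph with order $A,R,M,Y$, Robins and Richardson (2010) showed that

$$\gamma_0=\sum_{r,r^*}\pi_{rr^*}\,\mu_r\cdot q_{r^*},\qquad \pi_{rr^*}=\mathrm{pr}\{R(a)=r,R(a^*)=r^*\}.\tag{1}$$

Every coupling $\pi$ of $\alpha$ and $\beta$ is compatible with the observed law, because the pair $\{R(a),R(a^*)\}$ can serve as the error term of $R$. The sharp bounds are therefore

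$$\gamma_L=\min_\pi\sum\pi_{rr^*}\,\mu_r\cdot q_{r^*},\qquad \gamma_U=\max_\pi\sum\pi_{rr^*}\,\mu_r\cdot q_{r^*};\tag{2}$$

see Levis and Bonvini (2026, Proposition 2). Theorem 2 of Miles et al. (2015) has the same objective and imposes Fréchet constraints on the free entries of $\pi$. Its interval contains $[\gamma_L,\gamma_U]$.

We assume overlap: for a fixed $\kappa\ge3$,

$$\mathrm{pr}(M=m\mid r,a)\ge\frac1{\kappa k},\qquad q_{r^*}(m)\le\frac\kappa k\qquad\text{for all }m,r,r^*.\tag{3}$$

The laws $\alpha$ and $\beta$ are unrestricted, and levels of probability zero are ignored. The minimax risk is

$$\mathcal R(n,p,k)=\inf_{\hat\gamma}\ \sup E|\hat\gamma-\gamma_U|,$$

where the supremum is over observed laws satisfying (3). Replacing $Y$ by $1-Y$ shows that $\gamma_L$ has the same minimax risk.

Throughout, $\ell=\log p$ and **$p$ exceeds a sufficiently large constant**. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $\kappa$ unless stated otherwise.

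## 3. New minimax results

Proofs are in the Appendix. Our benchmark is maximum likelihood in the saturated model. It substitutes empirical proportions in (2), with $\hat\mu_r(m)=1/2$ in empty cells.

**Proposition 1.** *Under (3), the worst-case risk of maximum likelihood is at most $C\sqrt{pk/n}$. It has exactly this order when $k\le\ell$ and $n\ge pk$.*

Define

$$\rho=\begin{cases}k\sqrt{\dfrac{p}{n\ell}},&k\le\ell,\\[2ex]\sqrt{\dfrac{p\ell}{n}}+\dfrac{pk}{n\log(ek/\ell)},&k>\ell.\end{cases}$$

**Theorem 1.** *For all $n\ge1$ and $k\ge2$,*
$$\mathcal R(n,p,k)\ge c\min(1,\rho).$$
*This holds even if the law of arm $a^*$ is known. If it is also known that $\mathrm{pr}(M=m\mid r,a)=1/k$, the minimax risk is still at least $c\min\{1,\min(k,\ell)\sqrt{p/(n\ell)}\}$.*

The obstruction also applies to inference about $\gamma_0$ itself.

**Corollary 1.** *Suppose a confidence interval covers $\gamma_0$ with probability at least $0.95$ under every NPSEM-IE satisfying (3). At some observed law satisfying (3), its length is at least $\gamma_U-\gamma_L+c\min(1,\rho)$ with probability at least $0.8$.*

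The next result gives conditions under which Theorem 1 is sharp.

**Theorem 2.** *There is $c_1>0$ such that $\mathcal R(n,p,k)\asymp\min(1,\rho)$ whenever $k>\ell$ or $n\le kp^{1+c_1/k}$.*

**Corollary 2.** *Fix a sufficiently small $\varepsilon>0$. Up to factors depending only on $\varepsilon$ and $\kappa$, the smallest $n$ with $\mathcal R(n,p,k)\le\varepsilon$ is*
$$\frac{pk^2}{\log p}\quad\text{if }k\le\log p,\qquad\qquad\frac{pk}{\log(ek/\log p)}\quad\text{if }k>\log p.$$

For $k\le\ell$ and $pk\le n\le kp^{1+c_1/k}$, maximum likelihood is thus suboptimal by a factor of order $\sqrt{\ell/k}$. The better estimator pools strata whose conditional laws are similar. The upper restriction on $n$ cannot in general be removed.

**Theorem 3.** *There is $C_1$ such that, if $C_1\log\log p\le k\le\log p$ and $n\ge kp^{1+C_1/k}$, then*
$$\mathcal R(n,p,k)\asymp\sqrt{pk/n}.$$
*In this range maximum likelihood is rate optimal, and Corollary 1 holds with $\sqrt{pk/n}$ in place of $\rho$.*

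At these sample sizes, the strata can form many small, separated clusters. Each cluster poses its own matching problem at the scale of the sampling noise, and pooling no longer helps. Han et al. (2018) found a related threshold for estimating an entire sorted distribution. Here it occurs for a scalar parameter.

All these statements extend to the bounds on the pure direct and natural indirect effects. The arm means can be estimated with error $O(n^{-1/2})$, and they are held fixed in the lower-bound constructions.

## 4. Implications for applied analyses

For a fixed number of mediator levels and $p\to\infty$, the sharp bounds can be estimated uniformly consistently under (3) exactly when $n\log p/p\to\infty$. Most confounder levels therefore need not appear in the sample. Still, if $R$ consists of $j$ binary indicators, the required sample size has order $2^j/j$.

Knowing the law of the mediator does not remove this cost, by the last part of Theorem 1. The situation is different for two other analyses considered by Miles et al. (2015). With a known mediator law, inverse probability weighting estimates each $\mathrm{pr}\{Y(a,m)=1\}$ with variance at most $\kappa k/n$. The single-world bounds, and the value of $\gamma_0$ when $R(a)$ and $R(a^*)$ are independent, can then be estimated at rates free of $p$.

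Our results are worst-case statements with unoptimized constants. They give no numerical conclusion about the HIV treatment analysis of Miles et al. (2015), where $p=4$ and $k=2$. We have also not determined the rate for $k\le\ell$ outside the ranges of Theorems 2 and 3. There it lies between $c\min(1,\rho)$ and $C\sqrt{pk/n}$.

## Appendix

### Tools for the lower bounds

Put $t=n/p$. We write $|\cdot|$ for the $\ell_1$ norm of a vector and $\|\cdot\|$ for the total variation norm of a signed measure. Terms $o(1)$ vanish as $p\to\infty$, uniformly in $n$ and $k$.

**Hidden gaps.** Say that a gap $g$ is *hidden* if there are a fixed law for arm $a^*$, two priors on the law of arm $a$, and a number $\gamma$ with the following properties.

- The two marginal laws of the data are at distance $o(1)$.
- Under each prior, (3) holds with probability $1-o(1)$.
- With probability $1-o(1)$, we have $\gamma_U\ge\gamma+g$ under the first prior and $\gamma_U\le\gamma$ under the second.

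Comparing an estimator with $\gamma+g/2$ gives a test between the priors. Markov's inequality then yields $4\mathcal R/g\ge1-o(1)$, so $\mathcal R\ge g/5$. A hidden gap stays hidden when $n$ is decreased.

We specify arm $a$ by nonnegative rates for the cells $(r,m,y)$, with total at least $2n$. Normalizing the rates gives its law. The cells with a given $r$ form a *row*. Independent Poisson counts with these rates total at least $n$ except with probability $e^{-n/4}$, and subsampling then produces $n$ independent subjects. In every construction $n\gtrsim p/\ell$, so it suffices to compare the laws of the Poisson counts.

**Encoding vectors.** Given $K\le k/2$, let $B=\lfloor k/(2K)\rfloor$. Form $K$ blocks, each containing $B$ pairs of mediator levels. Let $b(m)$ be the block of $m$. Set $\sigma(m)=1$ and $-1$ on the two levels of each pair, and $\sigma(m)=0$ on leftover levels. For $v\in[-1,1]^K$ and a vector of outcome means $\mu$, define

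$$q^v(m)=\frac{1+\sigma(m)v_{b(m)}/2}{k},\qquad u_b=\frac1B\sum_{m:\,b(m)=b}\sigma(m)\mu(m).$$

We call $u$ the *contrast* of the row. With $\langle u,v\rangle=K^{-1}\sum_bu_bv_b$,

$$\mu\cdot q^v=\frac1k\sum_m\mu(m)+\omega\langle u,v\rangle,\qquad\omega=\frac{BK}{2k}\in[1/8,1/4].\tag{4}$$

In our constructions, paired levels have equal rates and means summing to one, and leftover levels have mean $1/2$. Hence the first term of (4) and $E(Y\mid a)$ both equal $1/2$. The *standard row* with contrast $u$ has a uniform mediator and $\mu(m)=\{1+\sigma(m)u_{b(m)}\}/2$.

**Lemma 1.** *For $K\ge40$, the multiplicative group $\{\pm1\}^K$ has a subgroup $\mathcal V$ that contains $(-1,\dots,-1)$, has at most $2^{K/2+1}$ elements, and satisfies the following.*

*(a) The uniform law on any coset has the same moments of order less than $K/20$ as the uniform law on the cube.*

*(b) At least half the cube is at Hamming distance more than $K/20$ from $\mathcal V$. There are at least $2^{K/6}$ cosets at mutual distance more than $K/20$.*

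*(c) For an absolute $\eta>0$, if two laws satisfy $\|F_1-F_{-1}\|\le\eta$, then the average of $\bigotimes_bF_{s_b}$ over $s$ in any coset is within $e^{-20K}$ of its average over the cube.*

*Proof.* A Hamming ball of radius $K/20$ has at most $2^{0.29K}$ points. Generate $\mathcal V$ from $(-1,\dots,-1)$ and $\lfloor K/2\rfloor$ independent uniform vectors. A nonconstant multilinear monomial is identically one on $\mathcal V$ with probability at most $2^{-\lfloor K/2\rfloor}$. Otherwise it averages to zero on every coset. A union bound gives a subgroup satisfying (a).

The $K/20$-neighborhood of a coset is a union of cosets and occupies a fraction at most $2^{1-0.21K}\le2^{-K/6}$ of the cube. This and greedy selection give (b).

For (c), expand the product using $F_s=(F_1+F_{-1})/2+s(F_1-F_{-1})/2$. By (a), the difference of the averages has norm at most $2^K\eta^{K/20}$. Choose $\eta$ small. ∎

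For $K\ge40$, let $\nu_1$ be uniform on $\mathcal V$, let $\nu_0$ be uniform on the cube, and put $J=\lceil K/20\rceil$. For $K=1$, take $\mathcal V=\{\pm1\}$, $\nu_1$ uniform on $\mathcal V$, $\nu_0$ the point mass at zero, and $J=2$. In both cases, $\nu_0$ and $\nu_1$ are invariant under $\mathcal V$ and share all moments of order less than $J$. The function $f(u)=\max_{v\in\mathcal V}\langle u,v\rangle$ is even, nonnegative and positively homogeneous, and

$$\int f\,d\nu_1-\int f\,d\nu_0\ge1/20.\tag{5}$$

**Lemma 2.** *Let $2\le J\le D$ be integers and $h=J/(200D)$. Let $\phi$ be continuous, with $\phi(1)=1$ and $|\phi(y)|\le|y|$. There is a signed measure $\tau$ on $[-1,1]$ with*
$$\int x^j\,d\tau=0\ \ (J\le j\le D),\qquad\int(1+x^2/h^2)\,d|\tau|\le1,\qquad\int\phi(x/h)\,d\tau\ge\frac1{20}.$$

*Proof.* By Hahn–Banach duality, it suffices to rule out a polynomial $P$ in the span of $x^J,\dots,x^D$ with $|P(x)-\phi(x/h)|\le(1+x^2/h^2)/20$ on $[-1,1]$. Given such a $P$, put $Q(x)=h^2P(x)/x^2$. Then $Q(h)\ge0.9$, while $|Q(x)|\le0.6$ for $2h\le|x|\le1$. Thus $S=\max_{[-1,1]}|Q|\ge0.9$ is attained in $[-2h,2h]$.

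Bernstein's growth inequality gives $|Q(z)|\le S(|z|+\sqrt{1+|z|^2})^D\le Se^{D|z|}$ for complex $z$. By Cauchy's estimate, the coefficient of $x^j$ in $Q$ has modulus at most $S(eD/j)^j$. Every nonconstant term has $j\ge\max(1,J-2)\ge J/3$. So on $[-2h,2h]$,
$$|Q(x)-Q(0)|\le S\sum_{j\ge1}(6e/200)^j\le S/10.$$
It follows that $|Q(2h)|\ge0.8S>0.6$, a contradiction. ∎

A *draw $(x,\xi)$ from $\tau$* means that $x$ has law $|\tau|$, completed to a probability by an atom at zero, and that $\xi$ is the sign of $\tau$ at $x$. The value of $\xi$ at zero will be immaterial.

We apply Lemma 2 to Poisson laws whose rates $\theta_i$ are polynomials in $x$. For complex $x$, the formula for the product Poisson mass function defines a complex measure of norm $\exp\sum_i\psi(\theta_i)$, where $\psi(z)=|z|-\operatorname{Re}z$. The function $\psi$ is subadditive and positively homogeneous, and
$$\psi(z)\le2|z|,\qquad\psi(t+z)\le|z|^2/(2t)\quad(t>0).$$
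Let $\Phi(x)$ be a difference of two mixtures of such laws, vanishing to order at least $J$ at zero. Suppose that $\sum_i\psi(\theta_i)\le\Theta$ on $|x|=e$. Cauchy's formula bounds the norm of the $j$th Taylor coefficient of $\Phi$ by $2e^{\Theta-j}$. Only terms with $j>D$ survive integration against $\tau$, so

$$\Big\|\int\Phi\,d\tau\Big\|\le2e^{\Theta-D}.\tag{6}$$

**Lemma 3.** *Let $K=1$ or $40\le K\le\ell/4$, and let $n\gtrsim p/\ell$. Consider two priors on one row of the paired form above, with total rate $\lambda$ and contrast $u$. Suppose that:*

*(i) each law of $(\lambda,u)$ is invariant under multiplying $u$ by elements of $\mathcal V$;*

*(ii) $\lambda$ has the same law under both priors, with $E\lambda\le2t$ and $E\lambda^2\le\ell^4t^2$;*

*(iii) the two means of $\lambda f(u)$ differ by at least $gt$, and its second moments are at most $\ell^4g^2t^2$;*

*(iv) the row violates (3) with probability at most $p^{-2}$, and the two laws of its counts are within $p^{-2}$.*

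*Then the gap $g/50$ is hidden.*

*Proof.* In arm $a^*$, use one equally likely level for each $q^v$, $v\in\mathcal V$. In arm $a$, use $p-1$ independent rows from the prior and one standard row with contrast zero and rate $4n$. Condition (iv) gives the first two properties of a hidden gap.

Assign each random row to a uniformly chosen maximizer of $\langle u,v\rangle$ over $\mathcal V$. By (i), the assignment is uniform on $\mathcal V$ given $\lambda$. By (ii) and Chebyshev's inequality, every $v$ receives rate at most $4n/\#\mathcal V$, except with probability $(\#\mathcal V)^2\ell^4/p=o(1)$. The zero-contrast row can then fill the remaining capacity. This coupling gives every row its best possible value, so
$$\gamma_U=\frac12+\omega\,\frac{\sum_r\lambda_rf(u_r)}{4n+\sum_r\lambda_r}.$$
By (ii) and (iii), this ratio is within $o(g)$ of the ratio of expectations, with probability $1-o(1)$. The expected denominator is the same under both priors and is at most $6n$. The resulting gap is at least $g/48-o(g)$. ∎

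### Proofs of theorems

**Proof of Theorem 1.**

*Step 1: a known, uniform mediator law in arm $a$.* Take $K=\min(\lfloor k/2\rfloor,\lfloor\ell/4\rfloor)$ if $k\ge80$, and $K=1$ otherwise. Then $J\asymp\min(k,\ell)$. Apply Lemma 2 with $D=\lceil22\ell\rceil$ and $\phi(y)=|y|$. First suppose $t\ge\ell h^2$.

Draw $(x,\xi)$ from $\tau$. Under the first prior, draw $s$ from $\nu_1$ if $\xi=1$ and from $\nu_0$ otherwise. Under the second prior, exchange $\nu_1$ and $\nu_0$. Use the standard row with
$$\lambda=t+\ell x^2,\qquad u=\frac{\sqrt{t\ell}\,x}{\lambda}\,s\in[-1/2,1/2]^K.$$
Its cell rates are
$$\{t+\ell x^2\pm\sigma(m)s_{b(m)}\sqrt{t\ell}\,x\}/(2k).$$

The two laws of the counts differ by $\int\Phi\,d\tau$, where $\Phi(x)$ is the Poisson law integrated against $\nu_1-\nu_0$. The vector $s$ enters only through $xs$. The coefficient of $x^j$ in the Poisson law therefore has degree at most $j$ in $s$, and $\Phi$ vanishes to order at least $J$. On $|x|=e$,
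$$\sum_i\psi(\theta_i)\le(1/2+2)\ell e^2\le19\ell.$$
Thus (6) gives condition (iv) of Lemma 3.

Condition (i) is immediate. Condition (ii) follows from $E\lambda\le t+\ell h^2\le2t$ and $\lambda\le t(1+h^{-2})\lesssim\ell^2t$. Finally, $\lambda f(u)=\sqrt{t\ell}\,|x|f(s)$. By (5) and Lemma 2, condition (iii) holds with $g=h\sqrt{\ell/t}/400$. For its second-moment requirement, note that $\lambda f(u)\le400gt/h\lesssim\ell gt$.

If $t<\ell h^2$, increase $n$ to $\lceil p\ell h^2\rceil$, which hides a constant gap. In either case we hide a gap of order
$$\min\{1,\min(k,\ell)/\sqrt{t\ell}\}.$$
This proves the last assertion of the theorem. It also proves the first when $k/\ell$ is bounded by a constant, because $\min(1,\ell/t)\le\min(1,\sqrt{\ell/t})$.

*Step 2: an unknown mediator law.* Let $k/\ell$ exceed a large constant and take $K=\lfloor\ell/4\rfloor$, so that $B$ is large. Apply Lemma 2 with $J=2$, $D=\lceil3\log B\rceil$ and $\phi(y)=2y^2/(1+y^2)$. Put
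$$\lambda_0=Dh^2/60\asymp1/D,\qquad t_0=k\lambda_0,$$
and first suppose $t\ge t_0$.

Draw $s$ from $\nu_1$ or $\nu_0$, according to the prior. For each pair of levels, independently draw $(x,\xi)$ from $\tau$ and set $X=x^2/h^2$. Give each level of the pair rate $\lambda_0(1+X)$ and mean
$$\mu(m)=\frac12\Big\{1+\sigma(m)s_{b(m)}\frac{\xi X}{1+X}\Big\}.$$
Leftover levels have rate $\lambda_0$.

Of the four cells of a pair, two have rate $\lambda_0/2$ and two have rate $\lambda_0(1/2+X)$. The laws of their counts under $s_b=1$ and $s_b=-1$ differ by $\int\Phi\,d\tau$, with $\Phi$ vanishing to order two. We may take $\Theta=4\lambda_0e^2/h^2\le D/2$. By (6), the two laws of a whole block are within $2Be^{-D/2}\le\eta$. Lemma 1(c) then places the two laws of a row within $e^{-20K}\le p^{-2}$.

The total rate is $\lambda=t_0+2\lambda_0\sum X$, with $KB\le k/2$ independent summands satisfying $EX\le1$ and $0\le X\le h^{-2}$. For large $B$, this gives $E\lambda\le2t_0$ and $E\lambda^2\le5t_0^2$. Hoeffding's inequality gives
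$$\mathrm{pr}(\lambda>3t_0)\le\exp(-2KBh^4)\le p^{-2}.$$
When $\lambda\le3t_0$, every mediator probability is at least $1/(3k)$. Conditions (ii) and (iv) follow.

The contrast is $u_b=s_bW_b$, where $W_b$ is the block average of $\xi X/(1+X)$. It has mean $w\ge1/40$ and variance at most $1/B$. Since $s$ is independent of $(\lambda,W)$, condition (i) holds. Moreover, $|f(u)-wf(s)|\le K^{-1}\sum_b|W_b-w|$. By (5) and Cauchy–Schwarz, the means of $\lambda f(u)$ differ by at least
$$t_0/800-2t_0\sqrt{5/B}\ge t_0/1000.$$
As $f(u)\le1$, condition (iii) holds with $g=t_0/(1000t)$.

If $t<t_0$, increase $n$ to $\lceil pt_0\rceil$. We have hidden a gap of order $\min\{1,k/(t\log B)\}$, where $\log B\asymp\log(ek/\ell)$. Taking the larger of the gaps from the two steps completes the proof. ∎

**Proof of Corollary 1.** Let $g$ be a hidden gap. Both endpoints in (2) are attained by an NPSEM-IE with the given observed law, so each is covered with probability at least $0.95$. Under the first prior, the interval therefore reaches $\gamma+g$ with probability at least $0.95-o(1)$. The same is true under the second prior, because the laws of the data are close. Under the second prior, the interval also covers $\gamma_L$ with probability at least $0.95-o(1)$. Its length is thus at least $\gamma_U-\gamma_L+g$ with probability at least $0.9-o(1)$. Averaging over the prior gives the required law. ∎

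The estimator for small $k$ uses the following lemma.

**Lemma 4.** *There is a symmetric random variable $Z$ of finite variance with the following property. For every $T\ge1$, there are signed measures $S_0,S_1,\dots$ on $[0,\infty)$ such that*
$$\int(1+y)\,d|S_j|(y)\le e^{CT}(1+j)^5,$$
*and, for $N\sim\mathrm{Poisson}(\theta)$, the measure $ES_N$ is the law of $(\sqrt\theta+Z/\sqrt T)^2$.*

*Proof.* Choose $Z$ with a smooth, even characteristic function $\chi$ supported in $[-1,1]$. A normalized self-convolution of a smooth even bump will do. Define
$$g_j(w)=\sum_{i=0}^j\frac{j!}{(j-i)!}\frac{(-w^2)^i}{(2i)!}.$$
The factorial moments of $N$ give $Eg_N(w)=\cos(w\sqrt\theta)$. The generating function of the Laguerre polynomials with parameter $-1/2$ gives
$$\sum_{j\ge0}4^{-j}\binom{2j}{j}g_j(w)z^j=(1-z)^{-1/2}\exp\Big\{-\frac{w^2z}{4(1-z)}\Big\}.$$
On $|z|=1-1/(j+2)$ we have $|z|^{-j}\le e$, $|1-z|^{-1}\le j+2$ and $\operatorname{Re}\{z/(1-z)\}\ge-1/2$. Also $4^{-j}\binom{2j}j\gtrsim(1+j)^{-1/2}$. Cauchy's formula therefore bounds $g_j$ and its first four derivatives by $e^{CT}(1+j)^5$ on $[-\sqrt T,\sqrt T]$.

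Let $s_j$ be the inverse Fourier transform of $\chi(w/\sqrt T)g_j(w)$. Integration by parts gives $(1+v^4)|s_j(v)|\le e^{CT}(1+j)^5$. Let $S_j$ be the image of $s_j(v)\,dv$ under $v\mapsto v^2$. The norm bound follows. Finally, $Es_N$ has Fourier transform $\chi(w/\sqrt T)\cos(w\sqrt\theta)$. It is therefore the density of $\pm\sqrt\theta+Z/\sqrt T$ with an independent uniform sign. ∎

**Proof of Theorem 2.** Only the upper bound remains. By random subsampling and splitting, each arm supplies two independent Poisson tables with total rate $n/4$, except with probability $e^{-cn}$. We rename $n/4$ as $n$, which affects only constants. All final estimates lie in $[0,1]$, so we may assume $\rho\le1$. Let $\theta_r$ be the vector of rates in row $r$, and let $\lambda_r=|\theta_r|=n\alpha_r$.

*Case 1: $2k\le c_1\ell$ and $t\le kp^{c_1/k}$.* Put $d=2k$ and $T=c_1\ell/d\ge1$. Let $\Delta$ be the simplex of laws of $(M,Y)$, with the $\ell_1$ metric. Define $G=\sum_r\alpha_r\delta_{\theta_r/\lambda_r}$ for arm $a$, and $G^*$ likewise for arm $a^*$. By (3), $\gamma_U$ is the maximum, over couplings of $G$ and $G^*$, of the mean of
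$$\sum_m\min\Big\{z^*(m,0)+z^*(m,1),\frac\kappa k\Big\}\,\frac{z(m,1)}{\max\{z(m,0)+z(m,1),\,1/(\kappa k)\}}.$$
This function is $\kappa^2$-Lipschitz in each of $z,z^*\in\Delta$. It suffices to estimate $G$ and $G^*$ with Wasserstein-1 error $O(\rho)$. The same procedure serves for both.

For a signed measure on $\Delta$, let $\|\cdot\|_*$ be the supremum of its integrals against 1-Lipschitz functions bounded by one. Since $\Delta$ has diameter two, this gives the Wasserstein-1 distance between probability measures. For $y\in[0,\infty)^d$, let $\iota(y)=|y|\delta_{y/|y|}$, with $\iota(0)=0$. Then
$$G=\frac1n\sum_r\iota(\theta_r),\qquad\|\iota(y)-\iota(y')\|_*\le3|y-y'|.$$
Fix a $\rho$-net $\Gamma\subset\Delta$ with at most $(3/\rho)^d$ points. Let $\bar\iota(y)$ be $\iota(y)$ with its atom moved to a nearest point of $\Gamma$.

Call a row *heavy* if its count in the first table exceeds $\bar\lambda=100\ell+t\ell/d$, and *light* otherwise. Except with probability $pe^{-\bar\lambda/6}\lesssim\rho$, all heavy rows have $\lambda_r\ge\bar\lambda/2$ and all light rows have $\lambda_r\le2\bar\lambda$. Condition on a first table with this property. From the counts $N_r=(N_{r1},\dots,N_{rd})$ in the second table, form $\hat G=n^{-1}\sum_rX_r$, where
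$$X_r=\begin{cases}\iota(N_r),&r\text{ heavy},\\ \int\bar\iota(y)\prod_{i=1}^dS_{N_{ri}}(dy_i),&r\text{ light}.\end{cases}$$

For a heavy row, $E\|X_r-\iota(\theta_r)\|_*\le3\sqrt{d\lambda_r}\lesssim\rho\lambda_r$.

For a light row, Lemma 4 gives $EX_r=E\bar\iota(V_r)$, where $V_{ri}=(\sqrt{\theta_{ri}}+Z_i/\sqrt T)^2$ and the $Z_i$ are independent copies of $Z$. Hence
$$\|EX_r-\iota(\theta_r)\|_*\le4E|V_r-\theta_r|+\rho\lambda_r\lesssim\sqrt{d\lambda_r/T}+d/T+\rho\lambda_r.$$
Since $\sum_r\sqrt{\lambda_r}\le\sqrt{pn}$ and $d/(tT)=4\rho^2/c_1$, these biases contribute $O(\rho)$ to the error of $\hat G$.

To bound the fluctuations of the light rows, use $|y|\le\prod_i(1+y_i)$, Poisson moment bounds and the arithmetic–geometric mean inequality. They give
$$E\|X_r\|^2\le e^{CTd}(1+2\bar\lambda/d)^{10d}.$$
Both $1+2\bar\lambda/d$ and $3/\rho$ are at most $C(\ell/d)p^{c_1/k}$, with $C$ independent of $c_1$. As $d\le c_1\ell$,
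$$\#\Gamma\cdot E\|X_r\|^2\le p^{Cc_1\log(1/c_1)}\le p^{1/2}$$
once $c_1$ is small enough. The light $X_r$ are independent and supported on $\Gamma$, so Cauchy–Schwarz yields
$$\frac1nE\Big\|\sum_{r\text{ light}}(X_r-EX_r)\Big\|\le\frac{p^{3/4}}n=\frac{p^{-1/4}\ell\rho^2}{k^2}\lesssim\rho.$$
Thus $E\|\hat G-G\|_*\lesssim\rho$. A probability measure on $\Gamma$ closest to $\hat G$ in $\|\cdot\|_*$ is within $2\|\hat G-G\|_*+\rho$ of $G$. This completes Case 1.

*Case 2: $2k>c_1\ell$, with $n$ arbitrary.* Put
$$D=1+\lfloor\tfrac15\max\{0,\log(k/\ell)\}\rfloor,\qquad W=6^D,$$
so that $W^2D^6\lesssim k/\ell$. With $T_D$ the Chebyshev polynomial, define
$$P(x)=\frac{1-T_D(1-2x/D)}{2Dx}=\sum_ja_jx^j,\qquad w(j)=1-j!\,a_j.$$
Then $w(0)=0$, and $w(j)=1$ for $j\ge D$. Also $|w(j)|\le W$, because the absolute coefficients of $T_D(1-2z)$ sum to $T_D(3)\le6^D$. We have $|T_D(1-2x/D)|\le e^x$ for all $x\ge0$. This is clear for $x\le D$, and for $x=D(1+z)$ it follows from $T_D(1+2z)\le e^{2D\sqrt z}$. Consequently, for $N\sim\mathrm{Poisson}(x)$,
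$$|Ew(N)-1|=e^{-x}|P(x)|\le1/(Dx).\tag{7}$$

Let $N_{rm}$ count the subjects with $(R,M)=(r,m)$ in arm $a$. Its mean is at least $x_r=\lambda_r/(\kappa k)$. Let $\hat\mu_r(m)$ be $w(N_{rm})$ times their average outcome, or zero if there are none. Use empirical proportions for $\alpha,\beta,q$, with $\hat q_{r^*}$ uniform at unobserved levels. Solve (2) with the costs $\hat\mu_r\cdot\hat q_{r^*}$ truncated to $[0,1]$.

Replacing the estimated margins by the true ones changes the value by at most $|\hat\alpha-\alpha|+|\hat\beta-\beta|$, which has mean $O(t^{-1/2})$. It remains to bound the averages of
$$|\hat\mu_r\cdot(\hat q_{r^*}-q_{r^*})|\quad\text{and}\quad|(\hat\mu_r-\mu_r)\cdot q_{r^*}|,$$
uniformly over couplings of $\alpha$ and $\beta$.

For the first term, let $V_r=\kappa k^{-1}\sum_m\hat\mu_r(m)^2$. Let $n_{r^*}$ be the count of level $r^*$ in arm $a^*$, or one if that count is zero. Condition on arm $a$ and on these counts. Bernstein's inequality and a union bound over $p^2$ pairs bound the first term, for all $r,r^*$, by
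$$\zeta\{\sqrt{\ell V_r/n_{r^*}}+W\ell/n_{r^*}\},$$
where $\zeta$ has bounded conditional mean. Now $E\sum\beta_{r^*}/n_{r^*}\le2/t$. Since $\mathrm{pr}(N_{rm}<D)\le D/x_r$, we also have $E\sum\alpha_rV_r\lesssim1+W^2Dk/t$. By Cauchy–Schwarz, the first term contributes at most a constant times
$$\sqrt{\ell/t}+\frac{W\sqrt{Dk\ell}+W\ell}{t}\lesssim\sqrt{\ell/t}+\frac{k}{Dt}.$$

For the second term, we claim that
$$E\max_{r^*}|(\hat\mu_r-\mu_r)\cdot q_{r^*}|\lesssim\sqrt{\ell/\lambda_r}+1/(Dx_r).\tag{8}$$
Note that $\sum_mq_{r^*}(m)^2\le\kappa/k$. If $x_r\le40D$, then (7) bounds the bias, and Hoeffding's inequality bounds the expected maximal fluctuation by $CW\sqrt{\ell/k}\lesssim D^{-3}\lesssim1/(Dx_r)$.

If $x_r>40D$, each level has $N_{rm}<x_r/2$ with probability at most $e^{-x_r/8}$. Since $q_{r^*}(m)\le\kappa/k$, such levels contribute $O(We^{-x_r/8})=O\{1/(Dx_r)\}$. The other levels have weight one. Given the counts, they contribute a centered sub-Gaussian sum with variance parameter $O\{1/(kx_r)\}=O(1/\lambda_r)$. Taking the maximum over $r^*$ proves (8).

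Averaging (8) with weights $\lambda_r/n$ again gives $\sqrt{\ell/t}+k/(Dt)$, up to a constant. In Case 2 this is $O(\rho)$. ∎

**Proof of Theorem 3.** Proposition 1 gives the upper bound. For the lower bound we hide a gap of order $\sqrt{k/t}$.

*Construction.* Put $K=\lfloor k/8\rfloor$ and use the encoding (4) with $2K$ blocks. Take $\mathcal V\subset\{\pm1\}^K$ from Lemma 1. Choose an even number $L\in[2^{K/7},2^{K/6}]$ of cosets at mutual distance more than $K/20$, and let $\mathcal W$ be their union. For large $C_1$, we have $L\ge\ell^5$.

A *team* consists of $2^K$ rows, and a *cluster* consists of $L^2$ teams. A cluster has at most $p^{1/8}$ rows. Form $H=\lfloor p/(L^22^K)\rfloor$ clusters, and give each of their rows rate $4t$. By the volume bound for packings, there are points $z_1,\dots,z_H\in[-1,1]^K$ with
$$\langle z_i-z_j,z_i-z_j\rangle\ge p^{-2/K}/9\qquad(i\ne j).$$

Each row of cluster $i$ is a standard row with contrast $(z_i,hs)$, for its own $s\in\mathcal W$. Here $h=c\sqrt{k/t}$. A block has expected count $O(t/k)$, so changing the sign of $s_b$ gives Kullback–Leibler divergence $O(h^2t/k)$. By Pinsker's inequality, we can fix $c\le1/36$ so that the two laws of the block are within $\eta$. Arm $a^*$ is uniform on the $H\cdot\#\mathcal W\le p$ levels with mediator laws $q^{(z_i,v)}$, for $i\le H$ and $v\in\mathcal W$.

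*The clusters decouple.* The cost in (4) is $1/2+(\omega/2)\{\langle z_i,z_j\rangle+h\langle s,v\rangle\}$. Up to terms fixed by the margins, $\langle z_i,z_j\rangle$ equals $-\langle z_i-z_j,z_i-z_j\rangle/2$. Each cluster has mass $1/H$ in both arms, so mass matched between clusters can be rematched within clusters. Per unit of mass, this gains at least $p^{-2/K}/18$ in the first term and loses at most $2h$ in the second. The gain is at least the loss when $t\ge kp^{C_1/k}$ and $C_1$ is large. Hence
$$\gamma_U=\text{constant}+\frac{\omega h}{2H}\sum_{i=1}^HU_i.\tag{9}$$
Here $U_i\in[-1,1]$ is the largest mean of $\langle s,v\rangle$ over couplings of the empirical law of $s$ in cluster $i$ with the uniform law on $\mathcal W$.

*Priors for one cluster.* Given an integer $N$, draw a list of $N$ cosets independently and uniformly from the $L$ available. Each team independently picks a uniform position in the list. Each row then independently draws $s$ uniformly from its team's coset. Let $\Psi(N)=E(U_i\mid N)$.

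If $N=L^2$, the empirical law of $s$ has expected $\ell_1$ distance at most $2L^{-1/2}+(\#\mathcal V/2^K)^{1/2}=o(1)$ from the uniform law on $\mathcal W$. If $N=L/2$, at least half the cosets are unused, and their points have inner product at most $9/10$ with every row's $s$. Therefore
$$\Psi(L^2)=1-o(1),\qquad\Psi(L/2)\le19/20.\tag{10}$$

Put $J=\lceil\ell\rceil$ and $N_0=4J^2$. We claim that no polynomial $P$ of degree at most $J$ satisfies $|P(1/N)-\Psi(N)|\le1/80$ for all integers $N\in[N_0,L^2]$. Suppose one does, and let $S$ be the maximum of $|P|$ on $[L^{-2},1/N_0]$. Markov's polynomial inequality gives $|P'|\le N_0^2S$ there. Every point of this interval is within $1/(2N_0^2)$ of some $1/N$, so $S\le2+S/2$ and $S\le4$. Then
$$|P(2/L)-P(L^{-2})|\le8N_0^2/L=o(1),$$
which contradicts (10).

By duality, there are two laws for $N$ under which the first $J$ moments of $1/N$ agree, while the means of $\Psi(N)$ differ by at least $1/40$. Use these as the two priors, independently across clusters. By (9) and Chebyshev's inequality, the values of $\gamma_U$ are separated by a constant multiple of $h$ with probability $1-o(1)$.

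*The data do not distinguish the priors.* The positions picked by $j$ specified teams induce a given partition into $i$ classes with probability $N(N-1)\cdots(N-i+1)/N^j$. Given the partition, the classes receive independent uniform cosets. The joint law of the $j$ cosets is thus a polynomial in $1/N$ of degree at most $j$. For $j\le J$, it is the same under both priors.

Only the last $K$ blocks carry information about the prior. Let $F^{(i)}$ be the law of one team's counts in these blocks given coset $i$. Let $\bar F$ be the corresponding law when its rows draw $s$ uniformly from the cube. Lemma 1(c) gives $\|F^{(i)}-\bar F\|\le2^Ke^{-20K}$. Expand the product over teams using $F^{(i)}=\bar F+(F^{(i)}-\bar F)$. Terms with at most $J$ difference factors have equal means under the two priors. The two laws of a cluster therefore differ by at most
$$2\sum_{j>J}(L^22^Ke^{-20K})^j\le p^{-2}.$$
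Summing over at most $p$ clusters shows that the gap is hidden. The proof of Corollary 1 applies to this gap as well. ∎

**Proof of Proposition 1.** Replacing the empirical margins by the true ones costs $O(\sqrt{p/n})$ in mean. Each cost has error at most
$$|\hat q_{r^*}-q_{r^*}|+(\kappa/k)|\hat\mu_r-\mu_r|.$$
By (3) and the binomial bound $E\{1/\max(N,1)\}\le2/EN$, these terms have means $O(\sqrt{k/(n\beta_{r^*})})$ and $O(\sqrt{k/(n\alpha_r)})$. Averaging over the margins gives the upper bound.

For the lower bound, take $K=\lfloor k/2\rfloor$, so that $B=1$ and $2^K\le p^{0.35}$. Let $(R,M,Y)$ be uniform in arm $a$. Let arm $a^*$ be uniform over the $q^v$ with $v\in\{\pm1\}^K$. Then $\gamma_U=1/2$. By the preceding argument, replacing the estimated law of arm $a^*$ by its true law costs $O(\sqrt{2^Kk/n})=o(\sqrt{k/t})$.

Let $\hat u_r$ be the estimated contrast and $v_r$ its vector of signs, with ties broken at random. Given the counts of $(R,M)$, the $v_r$ are independent and uniform. Their $\hat\alpha$-weighted law has expected $\ell_1$ distance at most $(2^KE\sum\hat\alpha_r^2)^{1/2}=o(1)$ from uniform. So there is a coupling that sends row $r$ to $v_r$, apart from a total mass of mean $o(1)$. Binomial moment bounds give $E\sum\hat\alpha_r\langle\hat u_r,\hat u_r\rangle\lesssim k/t$. By Cauchy–Schwarz, the exceptional mass costs $o(\sqrt{k/t})$.

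Since $t\ge k$, with probability bounded away from zero a given row has at least $t/10$ subjects and a given level in it has between $1$ and $10t/k$. Given such counts, the corresponding coordinate of $\hat u_r$ has mean absolute value at least $c\sqrt{k/t}$. Hence $E\sum\hat\alpha_r\langle\hat u_r,v_r\rangle\gtrsim\sqrt{k/t}$. The first term of (4) has conditional mean $1/2$, so the estimator has upward bias at least $c\sqrt{k/t}$. ∎

**Proof of Corollary 2.** Theorem 1 gives necessity. For $k>\ell$, sufficiency follows from Theorem 2 and $\ell\le k/\log(ek/\ell)$. For $k\le\ell$, take $n=\lceil Cpk^2/(\varepsilon^2\ell)\rceil$. If $n\le pk$, Theorem 2 applies. Otherwise $k\gtrsim\varepsilon^2\ell$, and Proposition 1 shows that a sample size of order $pk/\varepsilon^2\lesssim pk^2/(\varepsilon^4\ell)$ suffices. ∎

## References

Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51:595–605.

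Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Han, Y., Jiao, J., and Weissman, T. (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. arXiv:1802.08405.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. (2015). On partial identification of the pure direct effect. arXiv:1509.01652. Revised as: On partial identification of the natural indirect effect, *Journal of Causal Inference* (2017).

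Pearl, J. (2001). Direct and indirect effects. In *Uncertainty in Artificial Intelligence*, 411–420.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3:143–155.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 103–158.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). On identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology*, 25:282.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. In *Advances in Neural Information Processing Systems*.

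Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Symposium on Theory of Computing*.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhandry, M. (2012). How to construct quantum random functions. In *Foundations of Computer Science*.
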